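# Group recovery in the double sparse model: two orders of leakage and a jump at $n=sd$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the double sparse linear model, at most $k=ss_0$ nonzero coefficients lie in at most $s$ groups of size $d$. We determine, up to logarithmic factors, the smallest group norm $b^*$ at which the active groups can be recovered exactly when nothing is assumed about individual coefficients. For a typical Gaussian design with $d\le n$, held fixed, $nb^{*2}/\sigma^2$ has order $\min(k,\sqrt d)+k^{3/2}\sqrt{k+d}/n$ when $n$ is below $sd$, and order $\min(k,\sqrt d)$ when $n$ is above $sd$. The extra term is caused by weak coefficients, which can imitate both the mean and the covariance of a signal in another group. It disappears abruptly at $n=sd$. We also find the threshold of the best possible design, and show that Gaussian designs can miss it by a polynomial factor. All upper bounds are attained in polynomial time.

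## 1 Introduction

We study the linear model
$$Y=X\beta^*+\sigma\xi\in\mathbb R^n,\qquad \xi\sim N(0,I_n),$$
with a fixed design $X\in\mathbb R^{n\times p}$ and known $\sigma$. The $p=md$ covariates form $m$ disjoint groups $G_1,\dots,G_m$ of size $d$. Write $G^*(\beta)=\{j:\beta_{G_j}\ne0\}$ and $k=ss_0$. The parameter space is
$$\Theta_g(b)=\Big\{\beta:\ |G^*(\beta)|\le s,\quad \|\beta\|_0\le k,\quad \|\beta_{G_j}\|_2\ge b\ \text{ for all } j\in G^*(\beta)\Big\}.$$

Liu, Li, Zhang and Yin [1] proved that, under a restricted isometry condition, the support can be recovered exactly if all active elements and groups satisfy
$$|\beta^*_{ij}|^2\gtrsim\frac{\sigma^2}{n}\Big(\frac{\log m}{s_0}+\log(sd)\Big),\qquad \|\beta^*_{G_j}\|_2^2\gtrsim\frac{\sigma^2}{n}\big(\log m+s_0\log(sd)\big).\tag{1}$$
Their lower bounds conclude that element selection *or* group selection fails. They do not decide when the groups alone can be found.

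That case is a main reason for grouping variables: a pathway may be detectable although none of its genes is. We therefore drop the element-wise condition and define
$$\mathcal R(X,b)=\inf_{\hat G}\sup_{\beta^*\in\Theta_g(b)}\mathbf P\big(\hat G\ne G^*(\beta^*)\big),\qquad b^*(X)=\inf\{b:\mathcal R(X,b)\le 1/4\}.$$
Randomized selectors are allowed. This paper computes $b^*(X)$, up to logarithmic factors, for Gaussian designs and for the best design.

### 1.1 Related work

**Double sparse model.** Minimax estimation rates are known [2, 3]. Thresholding a rate-optimal estimator selects the groups once $nb^2/\sigma^2\gtrsim k\log p$, but this charges the whole estimation error to each group. The selection results of [1, 3, 4] use element-wise signal or separation conditions.

**Group selection and detection.** With an orthogonal design, the groups can be tested separately. The threshold for $nb^2/\sigma^2$ is then $\min(k,\sqrt d)$ up to logarithms [5, 6]. The interest of double sparsity, however, is that it permits $n<sd$. The active groups may then span all of $\mathbb R^n$, so they cannot be projected out.

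**Sparse nuisance parameters.** A bias of order $\sigma k\log p/n$ limits inference on one coefficient in random designs with unknown covariance. The lower bound of Cai and Guo [7] assumes that $k$ is polynomially smaller than $\sqrt p$. Chen, Li, Tian and Zhu [8] show that variable selection needs $n\gtrsim k^2$ when the noise, as well as the signal, is adversarial. Here the noise is Gaussian. The closest lower bound technique comes from null estimation in the sequence model, where sparse effects can imitate a common shift [9, 10].

These results leave the following questions.

> How strong must a group be for it to be found among weak coefficients? How does the answer depend on the sample size and on the design? Can it be attained efficiently?

### 1.2 Main contribution

Table 1 gives the answers. Theorem 5 is the precise statement.

**Table 1.** Order of $nb^{*2}/\sigma^2$ up to logarithmic factors, with $q=\min(d,k)$.

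| Design | Small $n$ | Large $n$ | Transition |
|---|---|---|---|
| Gaussian, $d\le n$ | $\min(k,\sqrt d)+\dfrac{k^2}{n}+\dfrac{k^{3/2}\sqrt d}{n}$ | $\min(k,\sqrt d)$ | $n=sd$, with exact constant as $s\to\infty$ |
| Best design | $\sqrt q+\dfrac{k^2}{n}$ | $\sqrt q$ | $n=sq$, up to a logarithm |

1. **Second-order leakage.** The term $k^2/n$ corresponds to the familiar bias $\sigma k/n$. The term $k^{3/2}\sqrt d/n$ is larger whenever $d>k$. It arises because a sparse vector can imitate the covariance of a random signal in another group, even when that signal is too large to imitate as a shift. This lower bound is the main technical contribution.

2. **A jump at $n=sd$.** Both leakage terms persist until $n$ is just below $sd$, and both vanish just above it. Polynomial-time algorithms attain the threshold on each side.

3. **The best design.** No design avoids the first-order term when $n\le sq/8$. Compressing each group before mixing removes the second-order term. Thus Gaussian designs, which are rate-optimal for estimation, can be polynomially suboptimal for group recovery.

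### 1.3 Organization

Section 2 gives the algorithms. Section 3 gives the lower bounds and the resulting thresholds. Section 4 discusses what remains open. Appendices A and B prove the theorems, using the lemmas in Appendices C and D.

### 1.4 Notations and preliminaries

Put $L=\log p$, $K=kL$, $q=d\wedge k$ and $\bar X=X/\sqrt n$. All parameters may depend on $n$. Throughout, we assume
$$2\le s\le m,\qquad 2\le s_0\le d,\qquad k\to\infty,\qquad K=o(n).\tag{2}$$
Fix $\varepsilon\in(0,1/2]$. Constants $c,C,C_i$ depend only on $\varepsilon$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

A statement holds for *typical* $X$ if it holds uniformly on a set of designs whose probability tends to one. This set does not depend on $\beta^*$.

**Definition 1 (Block Gaussian design).** Let $D\le n$, and let $R\in\mathbb R^{D\times d}$ be a fixed matrix with $0.9\|u\|^2\le\|Ru\|^2\le1.1\|u\|^2$ for all $3k$-sparse $u$. A block Gaussian design has $X_{G_j}=Z_jR$, where $Z=(Z_1,\dots,Z_m)\in\mathbb R^{n\times mD}$ has independent $N(0,1)$ entries. The *Gaussian design* is the case $D=d$, $R=I_d$.

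We use two standard facts [11, 12]. Each holds with probability at least $1-2e^{-x}$.

- The singular values of a standard Gaussian $a\times a'$ matrix with $a\ge a'$ lie in $\sqrt a\pm(\sqrt{a'}+\sqrt{2x})$.
- For symmetric $H$ and standard Gaussian $g$, we have $|g^\top Hg-\operatorname{tr}H|\le C(\|H\|_F\sqrt x+\|H\|x)$.

## 2 Group selection algorithms and upper bounds

Both algorithms use three ingredients.

*Copies.* We use sample cloning [13]. Draw independent $g_0,\dots,g_{\ell-1}\sim N(0,I_n)$ with average $\bar g$, and put $y^t=Y/(\sigma\sqrt\ell)+g_t-\bar g$. Then
$$y^t=\bar X\theta+\xi^t,\qquad \theta=\sqrt{n/\ell}\;\beta^*/\sigma,$$
where the $\xi^t$ are independent $N(0,I_n)$ vectors.

*Pilot.* Starting from zero, run $\lceil\log_2(2\|y^0\|+4\sqrt n)\rceil$ steps of iterative hard thresholding [14] on $y^0$. Each step keeps the $k$ entries of $\hat\theta+\bar X^\top(y^0-\bar X\hat\theta)$ with largest absolute value. Call the result $\hat\theta$, and put
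$$J_0=\{j:\|\hat\theta_{G_j}\|>13\sqrt K\}.$$

*Statistic.* For $J\subset[m]$, let $P_J$ project onto the orthogonal complement of the columns of $(Z_j)_{j\in J}$, and let $n_J=n-|J|D$. For $j\notin J$, define
$$T_j^J(y)=\frac{n}{n_J^2}\Big(\|Z_j^\top P_Jy\|^2-D\|P_Jy\|^2\Big).$$
The subtracted term removes the average contribution of the other groups. Centered quadratic statistics of this kind are used for detection and variance estimation [15, 16].

### 2.1 One-stage algorithm: any sample size

**Algorithm 1** (threshold $\tau$, with $\ell=2$ copies).

1. Compute $\hat\theta$ and $J_0$.
2. For $j\notin J_0$, put $r_j=y^1-\sum_{j'\ne j}\bar X_{G_{j'}}\hat\theta_{G_{j'}}$.
3. Output $\hat G=J_0\cup\{j\notin J_0:T_j^\emptyset(r_j)\ge\tau\}$.

**Theorem 1 (Recovery with leakage).** There are constants $C_1,C_2$ with the following property. Suppose that
$$\tau=C_1\Big(\sqrt{DL}+L+\frac{K^{3/2}\sqrt{K+D}}{n}\Big),\qquad b^2\ge C_2\frac{\sigma^2}{n}(K\wedge\tau).$$
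Then, for a typical block Gaussian design, Algorithm 1 satisfies $\sup_{\beta^*\in\Theta_g(b)}\mathbf P(\hat G\ne G^*(\beta^*))\to0$.

### 2.2 Two-stage algorithm: removing the leakage

When $n>sD$, there is room to project out the active groups, but only if very few inactive groups are projected out with them. We add groups at decreasing thresholds, in the spirit of stagewise pursuit [17] and the schedule of [3], and then prune.

**Algorithm 2** (threshold $\tau$). Let $t_*=\lceil\log_2(200K)\rceil+\lceil\log_2(16s)\rceil$, $\ell=t_*+2$ and $\tau_t=(2^{-t}\cdot200K)\vee\tau$.

1. Compute $\hat\theta$ and $J_0$.
2. For $t=1,\dots,t_*$, put $J_t=J_{t-1}\cup\{j\notin J_{t-1}:T_j^{J_{t-1}}(y^t)\ge\tau_t\}$. Stop with an arbitrary output if $n_{J_t}\le0$.
3. With $J=J_{t_*}$, output $\hat G=J_0\cup\{j\in J\setminus J_0:T_j^{J\setminus\{j\}}(y^{t_*+1})\ge\tau\}$.

**Theorem 2 (Recovery without leakage).** Let $n\ge(1+\varepsilon)sD$. For suitable $C_1,C_2$, the conclusion of Theorem 1 holds for Algorithm 2 with
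$$\tau=C_1(\sqrt{DL}+L),\qquad b^2\ge C_2L\,\frac{\sigma^2}{n}(K\wedge\tau).$$

Neither algorithm needs to know $b$.

## 3 Minimax lower bounds of exact group recovery

### 3.1 How weak coefficients affect recovery

**Theorem 3 (Gaussian design).** Let $d\le n$. For a typical Gaussian design, $\mathcal R(X,b)\ge1/2-o(1)$ in each of the following cases.

1. $nb^2/\sigma^2=o(k\wedge\sqrt d)$.
2. $n\le(1-\varepsilon)(s-1)d$ and $\displaystyle\frac{nb^2}{\sigma^2}\le\frac{k^{3/2}\sqrt{k+d}}{nL^5}$.

**Remark 1 (The two mechanisms).** We describe the proof with logarithms suppressed. Let $A$ contain the normalized columns of the tested group. Since $n<(s-1)d$, we can write $A=BV$, where $B$ consists of about $n$ columns from the other active groups.

A signal $Au$ equals $Bw$ with $w=Vu$, but $w$ is dense. Under Gaussian noise, a random $k$-sparse vector can absorb a dense vector of $\ell_1$ norm $k$. Since $\|w\|_1$ is about $\sqrt n\|u\|$, this hides energy $\|u\|^2\approx k^2/n$.

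To hide more, we make $u$ random and use the identity
$$AA^\top=\sum_iB_i(Av_i)^\top,$$
where $B_i$ are the columns of $B$ and $v_i$ are the rows of $V$. It expresses the covariance of $Au$ as a cross-covariance between a sparse vector and a small dense vector. The dense vector needs only energy $k^2/n$, so the first mechanism absorbs it. The cross-covariance accounts for energy $k^{3/2}\sqrt d/n$. The proof matches the higher moments as well, so no test can separate the two hypotheses.

### 3.2 How the design affects recovery

Let $\mathcal X$ be the set of all designs whose columns have norm at most $\sqrt n$.

**Theorem 4 (Every design).** Uniformly over $X\in\mathcal X$, we have $\mathcal R(X,b)\ge1/2-o(1)$ in each of the following cases.

1. $nb^2/\sigma^2=o(\sqrt q)$.
2. $n\le sq/8$ and $nb^2/\sigma^2\le k^2/(nL^3)$.

### 3.3 The thresholds

From now on, $x\approx y$ means $cL^{-5}y\le x\le CL^2y$.

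**Theorem 5 (Main theorem).** Assume (2).

(i) If $d\le n$, then for a typical Gaussian design,
$$\frac{n\,b^*(X)^2}{\sigma^2}\approx\begin{cases}k\wedge\sqrt d+\dfrac{k^{3/2}\sqrt{k+d}}{n},& n\le(1-\varepsilon)(s-1)d,\\[2mm] k\wedge\sqrt d,& n\ge(1+\varepsilon)sd.\end{cases}$$

(ii) For any $d$,
$$\inf_{X\in\mathcal X}\frac{n\,b^*(X)^2}{\sigma^2}\approx\begin{cases}\sqrt q+k^2/n,& n\le sq/8,\\ \sqrt q,& n\ge CsqL.\end{cases}$$

Algorithm 1 or Algorithm 2 attains each upper bound.

*Proof.* Part (i) combines Theorems 1, 2 and 3 with $D=d$. The lower bounds in (ii) follow from Theorem 4. For the upper bounds, a matrix $R$ as in Definition 1 exists with $D=d\wedge\lceil CK\rceil$ rows [18]. Then $D\le CqL$ and $D=o(n)$. Apply Theorems 1 and 2 to this design. By Lemma 1, $X/2\in\mathcal X$ for typical $X$. ∎

**Remark 2 (Comparison with condition (1)).** In both examples, $p$ is polynomial in $k$.

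- Take $s_0=s$ and $d=s^{3/2}$. As $n$ crosses $sd$, the Gaussian value of $nb^{*2}/\sigma^2$ falls from $s^{3/2}$ to $s^{3/4}$. The group condition in (1) has order $s$. Taken alone, it is therefore polynomially too weak for group recovery on one side of the jump, and polynomially too strong on the other.
- Take $s_0=2$, $d=k^{6/5}$ and $n=k^{5/4}$. The three terms in the first row of Table 1 are $k^{0.6}$, $k^{0.75}$ and $k^{0.85}$. The Gaussian threshold is $k^{0.85}$, while the best design attains $k^{0.75}$.

**Remark 3 (Minimal sample size).** Among sample sizes with $n\ge d$ and $K=o(n)$, Gaussian designs need, up to logarithms,
$$n\gtrsim\frac{\sigma^2}{b^2}(k\wedge\sqrt d)+\min\Big\{sd,\ \frac{\sigma}{b}\,k^{3/4}(k+d)^{1/4}\Big\},$$
and this many observations suffice. As $b$ decreases, the requirement can first grow like $1/b$, then stay at $sd$, and finally grow like $1/b^2$.

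## 4 Conclusion and discussion

The element-wise condition in (1) also protects group selection. Without it, coefficients too small to estimate can together imitate an active group. Theorem 5 measures this effect and identifies the sample size at which it ends. The lower bounds use coefficient vectors that depend on $X$, as the fixed-design minimax formulation of [1] allows.

Several questions remain open. We have not determined the logarithmic factors, or the behavior inside the transition windows. Theorem 5(i) does not cover groups larger than the sample: the fourth-order term in Step 3 of Appendix B.2 can then dominate, and the rate may change. Our algorithms also use Gaussian noise and knowledge of $\sigma$, $s$ and $s_0$.

## Appendix A. Proof of the upper bounds

Put $\eta=\varepsilon/256$ and
$$\mathcal H=\{(Ru_{G_1},\dots,Ru_{G_m}):\|u\|_0\le3k\}.$$
For $h\in\mathcal H$, let $h_j$ be its $j$th block and $h_I$ its restriction to the blocks in $I$. Define the noiseless statistic $Q_j^J(h)=T_j^J(Zh/\sqrt n)$, which depends only on $h_{J^c}$. Call $J$ *admissible* if $|J|\le2s$ and $n_J\ge\varepsilon n/3$. Put $E_j=\|R\theta_{G_j}\|^2$.

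Fix a design satisfying Lemma 1, and work on the event of Lemma 3. Then $J_0\subset G^*$, and $\|\theta_{G_j}\|\le26\sqrt K$ for $j\notin J_0$.

For large $C_2$, the signal condition of either theorem gives $\|\theta_{G_j}\|^2>(676K)\wedge(5\tau)$ for every active $j$. Here we use $\ell=O(L)$ in Algorithm 2. Consequently,
$$4\tau\le E_j<800K\qquad\text{for all } j\in G^*\setminus J_0.\tag{3}$$

Each round uses a fresh copy of the data, and there are $O(mL)$ tests in total. We may therefore also assume that the bound in Lemma 2 holds for every test made with an admissible set.

### A.1 Proof of Theorem 1

Let $j\notin J_0$. Then $r_j=Zh/\sqrt n+\xi^1$, where $h\in\mathcal H$ is independent of $\xi^1$, $h_j=R\theta_{G_j}$ and $\|h\|^2\le CK$. For large $C_1$, Lemma 1 with $I=\{j\}$ and Lemma 2 give
$$|Q_j^\emptyset(h)-E_j|\le\frac{E_j}{10}+\frac\tau8,\qquad |T_j^\emptyset(r_j)-Q_j^\emptyset(h)|\le\frac{|Q_j^\emptyset(h)|}{4}+\frac\tau8.$$
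If $E_j=0$, the statistic is below $\tau$. If $E_j\ge4\tau$, then $Q_j^\emptyset(h)\ge3\tau$, so the statistic exceeds $\tau$. By (3), $\hat G=G^*$. ∎

### A.2 Proof of Theorem 2

Define
$$x_t=\frac1{\tau_t}\sum_{j\notin J_t}E_j,\qquad c_t=\frac1{\tau_t}\sum_{j\in G^*\setminus J_0}E_j\mathbf 1(E_j<4\tau_t).$$
By (3), $x_0=c_0$, and $c_t=0$ whenever $\tau_t=\tau$. The contributions of one group to $c_0,c_1,\dots$ double at each step and stay below 4. Hence $\sum_tc_t\le8s$.

**Step 1 (Few false inclusions).** We prove by induction that
$$\sum_{u\le t}x_u\le16s,\qquad |J_t\setminus G^*|\le8\eta\sum_{u<t}x_u.\tag{4}$$
This holds for $t=0$. Assume it for $t-1$. Then $|J_{t-1}|\le(1+\varepsilon/2)s$, so $J_{t-1}$ is admissible.

The remaining energy $E=\tau_{t-1}x_{t-1}$ satisfies $E\le2\tau_tx_{t-1}\le32s\tau_t$. Write $T_j$ and $Q_j$ for the noisy and noiseless statistics in round $t$. Since $sD\le n$ and $K=o(n)$, Lemmas 1 and 2 give, for large $C_1$,
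$$\sum_{j\in I}|Q_j-E_j|\le2\eta E\quad(I\subset J_{t-1}^c,\ |I|\le s),\qquad |T_j-Q_j|\le\frac{|Q_j|}4+\frac{\tau_t}8.\tag{5}$$

An inactive group that is added has $|Q_j|\ge\tau_t/2$. By (5), any set of at most $s$ such groups has size at most $4\eta E/\tau_t\le8\eta x_{t-1}<s$. So at most $8\eta x_{t-1}$ inactive groups are added.

A group that is not added has $Q_j<3\tau_t/2$. If also $E_j\ge4\tau_t$, then $|Q_j-E_j|\ge E_j/2$. By (5), these groups have total energy at most $4\eta E$. Therefore
$$x_t\le c_t+8\eta x_{t-1}.\tag{6}$$
Summing (6) gives $\sum_{u\le t}x_u\le8s+128\eta s\le16s$. This proves (4).

**Step 2 (No omissions).** For $t\ge\lceil\log_2(200K)\rceil$ we have $c_t=0$, so $x_t\le x_{t-1}/2$. Thus $x_{t_*}\le1$. By (3), $G^*\subset J_{t_*}$.

**Step 3 (Pruning).** The set $J_{t_*}\setminus\{j\}$ is admissible, and only block $j$ of the signal survives its projection. Lemmas 1 and 2 give
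$$|Q_j-E_j|\le2\eta E_j,\qquad |T_j-Q_j|\le|Q_j|/4+(\tau+E_j)/8.$$
Hence $T_j<\tau$ if $E_j=0$, and $T_j>\tau$ if $E_j\ge4\tau$. ∎

## Appendix B. Proof of the minimax lower bounds

Rescale the model to $y=\bar X\theta+\xi$, and put $\bar b=\sqrt n\,b/\sigma$. Let $\mathcal F$ be the class of functions $F(x)=\mathbf Ef(x+\xi)$ with $|f|\le1$. This class is invariant under translations.

For random vectors $x,x'\in\mathbb R^n$, define
$$\operatorname{dist}(x,x')=\sup_{F\in\mathcal F}|\mathbf EF(x)-\mathbf EF(x')|.$$
This is twice the total variation distance between $x+\xi$ and $x'+\xi$. Adding the same independent vector to both arguments cannot increase it.

For a finite positive measure $\Pi$, let $\mathrm{CP}(\Pi)$ denote the sum of the points, or *jumps*, of a Poisson process with intensity $\Pi$. We write $\partial_v$ for the derivative in direction $v$. The integer $M=\lceil L\rceil$, the odd signed measure $\nu$ and the error $\omega=o(1/p)$ are those of Lemma 4.

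### B.1 The noise bounds

We compare $\theta=0$ with a prior on the first group, by the usual second moment calculation [5].

*Theorem 3, case 1.* For typical $X$, the matrix $A=\bar X_{G_1}$ has $\|A\|\le3$. Let $g\sim N(0,I_d)$. The observation $Au+\xi$ can be generated from $3u+g$ by applying $A/3$ and adding independent $N(0,I-AA^\top/9)$ noise.

Put $k'=k\wedge\lfloor\sqrt d\rfloor$, and choose $k'$ disjoint sets of $k'$ coordinates. In each set, give one uniformly chosen coordinate the value $\rho=\bar b/\sqrt{k'}=o(1)$. Then $\|u\|=\bar b$, and the $\chi^2$ divergence of $3u+g$ from $g$ is
$$\big(1+(e^{9\rho^2}-1)/k'\big)^{k'}-1\to0.$$

*Theorem 4, case 1.* Let $A$ consist of $q$ columns of $\bar X_{G_1}$. Since $\operatorname{tr}A^\top A\le q$, the matrix $A^\top A$ has $q'\ge q/2$ orthonormal eigenvectors with eigenvalues at most 2. Let $u$ be their sum with independent random signs, multiplied by $\bar b/\sqrt{q'}$. The $\chi^2$ divergence of $Au+\xi$ from $\xi$ is at most
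$$\cosh(2\bar b^2/q')^{q'}-1\le e^{2\bar b^4/q'}-1\to0.$$

In both cases $\|u\|_0\le k$, so $\mathcal R(X,b)\ge1/2-o(1)$. ∎

### B.2 Proof of Theorem 3, case 2

Let $A=\bar X_{G_1}$. Let $B$ consist of $N=\lceil n/(1-\varepsilon)\rceil\le2n$ columns of $\bar X$ from groups $2,\dots,s$. Denote the columns by $A_l$ and $B_i$.

By Lemma 8, for typical $X$ these columns have norm at most 2, $\|A\|\le3$, and $A=BV$. The matrix $V$ and its rows $v_i\in\mathbb R^d$ satisfy
$$\|V\|\le C,\qquad |V_{il}|\le C\sqrt{L/N},\qquad |v_i^\top v_{i'}|\le C\sqrt{L/N}\,\|v_{i'}\|\quad(i\ne i').\tag{7}$$
The rest of the proof uses only these properties. We write a coefficient vector as a pair, giving its coordinates on $A$ and on $B$.

**The case $d\le k$.** Put $\alpha=ck/(\sqrt nL)$ and $w=\alpha Ve_1$, with $c$ small enough that $\|w\|_1\le k/(16M)$. Apply Lemma 6 with $t_i=|w_i|$. Since $Bw=\alpha A_1$, the priors $(0,\zeta(w))$ and $(\alpha e_1,\zeta(0))$ satisfy Lemma 7 whenever $\bar b\le\alpha$. This covers the stated range.

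**The case $d>k$ and $k<\sqrt nL^3$.** Here $k^{3/2}/n\le L^{9/2}$ and $\sqrt{kd}\le n$. So the stated bound on $\bar b^2$ is $o(k\wedge\sqrt d)$, and case 1 applies.

**The case $d>k$ and $k\ge\sqrt nL^3$.** Set
$$\lambda=\frac{k}{16d},\qquad \rho^2=\frac{\sqrt{kd}}{NL^{9/2}},\qquad \gamma=\frac{M^2N\rho^2}{2d}.$$
Then $\rho\le1$ and $\gamma^2\le Ck/(dL^5)$. By (7), $\|v_i\|^2\le CLd/N$, so $\max_i\gamma\|v_i\|=o(1)$.

**Step 1 (The signal).** Let $u=\mathrm{CP}(\Gamma)\in\mathbb R^d$, where $\Gamma$ puts mass $\lambda/2$ at each point $\pm\rho e_l$. The number of jumps is Poisson with mean $k/16$. The number of coordinates with exactly one jump is $\mathrm{Bin}(d,\lambda e^{-\lambda})$, and $\lambda\le1/16$. So with probability tending to one,
$$\|u\|_0\le k/8,\qquad \|u\|^2\ge k\rho^2/32\ge\bar b^2.\tag{8}$$

Let $\kappa$ be the symmetric measure with density $(\rho-|x|)_+^3/12$. Its mass is $\rho^4/24$. For $F\in\mathcal F$, Taylor's formula gives
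$$\int\big(F(Ax)-F(0)\big)\,\Gamma(dx)=\frac{\lambda\rho^2}{2}\sum_l\partial_{A_l}^2F(0)+\lambda\sum_l\int\partial_{A_l}^4F(xA_l)\,\kappa(dx).\tag{9}$$
In the first sum, substitute $A_l=\sum_iV_{il}B_i$ into only one of the two derivatives. This gives
$$\frac{\lambda\rho^2}{2}\sum_l\partial_{A_l}^2=\frac{k}{16NM^2}\sum_i\partial_{B_i}\,\partial_{\gamma Av_i}.\tag{10}$$

**Step 2 (Imitating the signal with the other groups).** Define a signed measure $\Pi=\Pi_1+\Pi_2$ on pairs $(z,w)\in\mathbb R^N\times\mathbb R^N$ as follows.

- For each $i$, map $(x,x')$ to the pair $(z,w)$ with $z+w=xe_i+x'\gamma Vv_i$, where $z$ is a multiple of $e_i$ and $w_i=0$. Let $\Pi_1$ be $k/(16NM^2)$ times the sum over $i$ of the images of $\nu\otimes\nu$.
- For each $l$, map $x$ to $(0,xVe_l)$. Let $\Pi_2$ be $\lambda$ times the sum over $l$ of the images of $\kappa*\nu^{*4}$.

The vector $B(z+w)$ equals $xB_i+x'\gamma Av_i$ in the first case and $xA_l$ in the second. Since $\nu$ is odd, $\Pi$ has total mass zero and is invariant under negation. Its positive and negative parts $\Pi^\pm$ are therefore symmetric.

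By (9), (10) and Lemma 4, uniformly over $F\in\mathcal F$,
$$\Big|\int\big(F(Ax)-F(0)\big)\,\Gamma(dx)-\int\big(F(B(z+w))-F(0)\big)\,d\Pi\Big|\le k\omega.$$
Let $(z^\pm,w^\pm)=\mathrm{CP}(\Pi^\pm)$, independent of $u$. Lemma 5 now gives
$$\operatorname{dist}\big(B(z^++w^+),\ Au+B(z^-+w^-)\big)\le k\omega=o(1).\tag{11}$$

**Step 3 (The vectors $z^\pm$ are sparse and $w^\pm$ are small).** The total variation of $\Pi_1$ is at most $k/16$, and each of its jumps has $\|z\|_0\le1$. Hence $\|z^\pm\|_0\le k/8$ with probability tending to one.

Each $w_i^\pm$ is a symmetric compound Poisson variable. By (7), its jumps are at most $C\sqrt{L/N}$ in absolute value. The measure $\kappa*\nu^{*4}$ is supported in $[-5,5]$, so
$$\operatorname{Var}(w_i^\pm)\le\frac{k\gamma^2}{16N}\|Vv_i\|^2+\frac{25}{24}\lambda\rho^4M^4\|v_i\|^2\le\frac{Ck^2}{N^2L^4}\Big(1+\frac dN\Big).$$
Put $t=k/(16NM)$. Since $d\le N$ and $k\ge\sqrt nL^3$, Bernstein's inequality gives
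$$\mathbf P(|w_i^\pm|>t)\le2\exp\Big(-c\min\Big\{L^2,\ \frac{k}{\sqrt N L^{3/2}}\Big\}\Big)\le2e^{-cL^{3/2}}.$$
As $N\le p$, we have $\|w^\pm\|_\infty\le t$ with probability tending to one.

**Step 4 (Absorbing the dense parts).** Apply Lemma 6 with every $t_i=t$. Add an independent copy of $B\zeta(0)$ to both vectors in (11). Condition on $u,z^\pm,w^\pm$, and replace $w^\pm+\zeta(0)$ by $\zeta(w^\pm)$. On the event $\|w^\pm\|_\infty>t$, use zero instead. By Lemma 6 and Step 3, each replacement costs $o(1)$ in distance.

We obtain priors
$$\theta^0=\big(0,\ z^++\zeta(w^+)\big),\qquad \theta^1=\big(u,\ z^-+\zeta(w^-)\big)$$
with $\operatorname{dist}(\bar X\theta^0,\bar X\theta^1)\to0$. With probability tending to one, both are $3k/8$-sparse and (8) holds. Lemma 7 completes the proof. ∎

### B.3 Proof of Theorem 4, case 2

Since $2n\le s\lceil q/4\rceil$, we can choose $2n$ columns from the first $s$ groups, with at most $\lceil q/4\rceil$ from each. Let $P$ project onto the kernel of this submatrix. Its trace is at least $n$, so $P_{ll}\ge1/2$ for some $l$. The kernel vector $v=Pe_l/P_{ll}$ satisfies
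$$v_l=1,\qquad\|v\|^2\le2,\qquad\|v\|_1\le2\sqrt n.$$

Let $A$ consist of the chosen columns of $\bar X$ in the group containing $l$, and let $B$ consist of the other chosen columns. Split $v=(v',v'')$ accordingly. Put $\alpha=k/(32M\sqrt n)$ and $w=-\alpha v''$. Then $Bw=\alpha Av'$ and $\|w\|_1\le k/(16M)$.

Apply Lemma 6 with $t_i=|w_i|$. The priors $(0,\zeta(w))$ and $(\alpha v',\zeta(0))$ satisfy Lemma 7, because $\|\alpha v'\|\ge\alpha\ge\bar b$ and $\lceil q/4\rceil+k/8\le k/2$ for large $k$. ∎

## Appendix C. Auxiliary lemmas for the upper bounds

For admissible $J$, let the columns of $U_J$ be an orthonormal basis of the range of $P_J$, chosen as a function of $(Z_j)_{j\in J}$. Put $W=U_J^\top Z_{J^c}/\sqrt{n_J}$, with blocks $W_j$. Its entries are independent $N(0,1/n_J)$. With $H_j=W_jW_j^\top-(D/n_J)I$ and $\mu=Wh_{J^c}$, we have $Q_j^J(h)=\mu^\top H_j\mu$.

**Lemma 1 (Uniform leakage bound).** For typical $Z$, the following hold for every admissible $J$, every $j\notin J$, every $I\subset J^c$ with $|I|\le s$, and every $h\in\mathcal H$ vanishing on $J$:
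$$\big|\|Wh\|^2-\|h\|^2\big|\le\eta\|h\|^2,\qquad \|W_j\|\le C,\qquad |\operatorname{tr}H_j|\le\sqrt D,$$
$$\sum_{j\in I}\big|Q_j^J(h)-\|h_j\|^2\big|\le\eta\|h_I\|^2+C\,\frac{\sqrt{|I|DK}+K}{n}\,\|h\|^2.$$

*Proof.* Fix $J$, $I$, signs $(\epsilon_j)_{j\in I}$ and a unit vector $h$. Let $S$ be block diagonal, with blocks $\epsilon_jI_D$ on $I$ and zero elsewhere. Since $W(I-hh^\top)$ is independent of $\mu=Wh$,
$$W^\top\mu=\|\mu\|^2h+\|\mu\|\,g/\sqrt{n_J},$$
where $g\sim N(0,I-hh^\top)$ is independent of $\mu$. Therefore
$$\sum_{j\in I}\epsilon_j\big(Q_j^J(h)-\|h_j\|^2\big)=(\|\mu\|^4-1)h^\top Sh+\frac{2\|\mu\|^3}{\sqrt{n_J}}g^\top Sh+\frac{\|\mu\|^2}{n_J}(g^\top Sg-\operatorname{tr}S).$$

Let $1\le x\le n$. With probability $1-O(e^{-x})$,
$$\big|\|\mu\|^2-1\big|\le C\sqrt{x/n},\qquad |g^\top Sh|\le\sqrt{2x}\,\|h_I\|,\qquad |g^\top Sg-\operatorname{tr}S|\le C(\sqrt{|I|Dx}+x).$$
The signed sum is then at most $C\sqrt{x/n}\,\|h_I\|+C(\sqrt{|I|Dx}+x)/n$ in absolute value. By the arithmetic-geometric mean inequality, it is at most
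$$\|h\|_*^2:=\frac\eta2\|h_I\|^2+C\,\frac{\sqrt{|I|Dx}+x}{n}\,\|h\|^2.$$

The vectors under consideration form at most $p^{3k}$ subspaces of dimension at most $3k$. On each subspace, the signed sum is a quadratic form and $\|\cdot\|_*$ is a Euclidean norm. The supremum of the form's absolute value on the $\|\cdot\|_*$ unit sphere is at most twice its maximum on a $1/4$-net of size at most $9^{3k}$.

There are at most $e^{CK}$ choices of $J$, $I$, signs, subspace and net point. Taking $x$ to be a large multiple of $K$ proves the last assertion. The same net argument proves the first. The bounds on $\|W_j\|$ and on $\operatorname{tr}H_j=\|W_j\|_F^2-D$ follow from the facts in Section 1.4 with the same $x=o(n)$. ∎

**Lemma 2 (Noise).** Fix a design satisfying Lemma 1, an admissible $J$, an index $j\notin J$ and $h\in\mathcal H$. Write $Q=Q_j^J(h)$. With probability $1-O(p^{-3})$,
$$\big|T_j^J(Zh/\sqrt n+\xi)-Q\big|\le\frac{|Q|}{4}+C\Big(\sqrt{DL}+L+\sqrt{LD/n}\,\|h_{J^c}\|\Big).$$

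*Proof.* With $g=U_J^\top\xi$, the difference equals
$$2\sqrt{n/n_J}\,g^\top H_j\mu+(n/n_J)\,g^\top H_jg.$$
We have $\|H_j\|\le C$ and $\|H_j\|_F\le C\sqrt D$, so the second term is $O(\sqrt{DL}+L)$. The first term is $O(\sqrt L\,\|H_j\mu\|)$, and
$$\|H_j\mu\|^2\le C\Big(\|W_j^\top\mu\|^2+\frac Dn\|\mu\|^2\Big)\le C\Big(|Q|+\frac Dn\|h_{J^c}\|^2\Big).$$
Finally, $C\sqrt{L|Q|}\le|Q|/4+C^2L$. ∎

**Lemma 3 (Pilot).** For a design satisfying Lemma 1, $\|\hat\theta-\theta\|\le13\sqrt K$ with probability tending to one, uniformly over $k$-sparse $\theta$.

*Proof.* This is the standard argument [14]. Lemma 1 with $J=\emptyset$ shows that $\bar X$ has restricted isometry constant at most $1/4$ at order $3k$, and column norms at most $1.1$.

Let $\theta'$ be an iterate, let $v=\theta'+\bar X^\top(y^0-\bar X\theta')$, and let $\theta''$ be the next iterate. On $S=\operatorname{supp}\theta\cup\operatorname{supp}\theta''$, we have $\|\theta''-v_S\|\le\|\theta-v_S\|$. Hence
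$$\|\theta''-\theta\|\le2\|(v-\theta)_S\|\le\tfrac12\|\theta'-\theta\|+2\sqrt{2k}\,\|\bar X^\top\xi^0\|_\infty.$$
With probability tending to one, $\|\bar X^\top\xi^0\|_\infty\le2.2\sqrt L$ and $\|\theta\|\le2\|y^0\|+4\sqrt n$. The final error is then at most $1+12.5\sqrt K$. ∎

## Appendix D. Auxiliary lemmas for the minimax lower bounds

Lemma 4 uses the duality between moment matching and polynomial approximation [19]. Lemma 6 is a regression counterpart of the constructions in [9, 10].

**Lemma 4 (Derivatives as measures).** Let $M=\lceil L\rceil$. There are an odd signed measure $\nu$ on $[-1,1]$ of total variation at most $M$, and a number $\omega=o(1/p)$, such that
$$\Big|\partial_{a_1}\cdots\partial_{a_r}F(y)-\int F\Big(y+\sum_{i\le r}x_ia_i\Big)\,\nu^{\otimes r}(dx)\Big|\le\omega$$
for all $F\in\mathcal F$, $y\in\mathbb R^n$, $r\le4$ and vectors with $\|a_i\|\le3$.

*Proof.* Bernstein's inequality for polynomials gives $|P'(0)|\le M\sup_{[-1,1]}|P|$ when $\deg P\le M$. By the Hahn–Banach and Riesz theorems, some measure of total variation at most $M$ represents $P\mapsto P'(0)$ on these polynomials. Its odd part $\nu$ does too. By Taylor's theorem, every smooth $G$ satisfies
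$$\Big|G'(0)-\int G\,d\nu\Big|\le\frac{M\sup|G^{(M+1)}|}{(M+1)!}.$$

The derivative $\partial_{a_1}\cdots\partial_{a_j}F(y)$ is the expectation of $f(y+\xi)$ times the Wick product of $a_1^\top\xi,\dots,a_j^\top\xi$. The second moment of that product is the permanent of the Gram matrix of the $a_i$. So the derivative is at most $\sqrt{j!}\prod_i\|a_i\|$ in absolute value.

Replace the $r$ derivatives by $\nu$ one at a time. The total error is at most
$$\omega=4M^4\,3^{M+4}\,\frac{\sqrt{(M+4)!}}{(M+1)!}=\exp\Big(-\tfrac12M\log M+O(M)\Big)=o(1/p).\qquad∎$$

**Lemma 5 (Poisson comparison).** For finite positive measures $\Pi,\Pi'$ on $\mathbb R^n$ and $v\in\mathbb R^n$,
$$\operatorname{dist}\big(\mathrm{CP}(\Pi),\,\mathrm{CP}(\Pi')+v\big)\le\sup_{F\in\mathcal F}\Big|\int\big(F-F(0)\big)\,d(\Pi-\Pi')-\partial_vF(0)\Big|.$$

*Proof.* Put $x_t=\mathrm{CP}(t\Pi+(1-t)\Pi')+(1-t)v$. Differentiating the Poisson series gives
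$$\frac{d}{dt}\mathbf EF(x_t)=\mathbf E\Big[\int\big(F(x_t+x)-F(x_t)\big)(\Pi-\Pi')(dx)-\partial_vF(x_t)\Big].$$
Since $F(x_t+\cdot)\in\mathcal F$, integration over $t\in[0,1]$ proves the claim. ∎

**Lemma 6 (Absorbing a dense vector).** Let $B$ have columns of norm at most 3, and let $t_i\ge0$ satisfy $\sum_it_i\le k/(16M)$. There are random vectors $\zeta(w)$, indexed by the vectors $w$ with $|w_i|\le t_i$, such that, uniformly in $w$,
$$\mathbf P\big(\|\zeta(w)\|_0\le k/8\big)\to1,\qquad \operatorname{dist}\big(B\zeta(w),\ B\zeta(0)+Bw\big)\le k\omega.$$

*Proof.* The measure $t_i|\nu|+w_i\nu$ is positive. Place it on the $i$th coordinate axis, sum over $i$ to obtain $\Pi_w$, and let $\zeta(w)=\mathrm{CP}(\Pi_w)$. Since $\nu$ has total mass zero, $\Pi_w$ has mass at most $k/16$. This gives the first claim.

Next,
$$\int\big(F(Bx)-F(0)\big)(\Pi_w-\Pi_0)(dx)=\sum_iw_i\int F(xB_i)\,\nu(dx).$$
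By Lemma 4, this differs from $\partial_{Bw}F(0)$ by at most $\|w\|_1\omega$. Apply Lemma 5. ∎

**Lemma 7 (Reduction to two priors).** Let $\theta^0,\theta^1$ be random vectors supported in the first $s$ groups, with $\operatorname{dist}(\bar X\theta^0,\bar X\theta^1)\to0$. Fix $j\le s$. Suppose that, with probability tending to one, both vectors are $k/2$-sparse, $\theta^0_{G_j}=0$ and $\|\theta^1_{G_j}\|\ge\bar b$. Then $\mathcal R(X,b)\ge1/2-o(1)$.

*Proof.* Add to both priors the same deterministic vector, with one nonzero entry in each of the other $s-1$ groups. Take these entries so large that those groups have norm at least $\bar b$ with probability tending to one. The distance is unchanged.

Since $s\le k/2$, both priors now lie in the rescaled space $\Theta_g(b)$ with probability tending to one. They disagree on whether group $j$ is active. So the two average error probabilities of any selector sum to at least $1-o(1)$. ∎

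**Lemma 8 (Gaussian representation).** In the setting of Appendix B.2, put $V=B^\top(BB^\top)^{-1}A$. For typical $X$, all columns of $A$ and $B$ have norm at most 2, $\|A\|\le3$, and (7) holds.

*Proof.* The singular value bounds of Section 1.4, with $d\le n$ and $L=o(n)$, give the first two claims. They also show that the $n$th singular value of $B$ is at least $\varepsilon/3$. Hence $\|V\|\le9/\varepsilon$.

For an orthogonal matrix $O$, replacing $B$ by $BO^\top$ replaces $V$ by $OV$ and preserves the joint law. Thus each column $Ve_l$ is spherically symmetric in $\mathbb R^N$. Taking $O$ to fix $e_{i'}$ shows that $Vv_{i'}=VV^\top e_{i'}$, with its $i'$th coordinate deleted, is spherically symmetric in $\mathbb R^{N-1}$. Its norm is at most $\|V\|\|v_{i'}\|$.

A coordinate of a uniform unit vector in either space exceeds $C\sqrt{L/N}$ in absolute value with probability at most $p^{-3}$. A union bound over at most $2p^2$ coordinates proves (7). ∎
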